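# Sharp Approximation of Multi-Task Features by Kernel Sections

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Caponnetto, Micchelli, Pontil and Ying states that the sections of a continuous multi-task kernel and its features generate the same closed space of continuous functions. We prove a finite form of this theorem. For a kernel with $T$ tasks, the sections at $m$ suitably chosen centres approximate all feature functions uniformly as well as any $n$ shared scalar features do, up to an explicit factor. When $m$ is large compared with $n$ and with $T\log m$, the best possible factor depends asymptotically only on $\theta=nT/m$. It equals $(1-\theta)^{-1/2}$ for $\theta\le\frac12$, $2\sqrt\theta$ for $\frac12\le\theta\le1$, and $1+\sqrt\theta$ for $\theta\ge1$. We also determine the corresponding law for minimal norm interpolation. For one task the best factor is exactly $\sqrt{(m+1)/(m+1-n)}$, the square root of the factor previously available.

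**Keywords.** Multi-task kernels, universal kernels, feature maps, Kolmogorov widths, sampling recovery, maximal volume.

## 1. Introduction

Kernel methods for multi-task learning return a vector-valued function of the form $\sum_i K(\cdot,x_i)y_i$. Each centre $x_i$ is an input at which all tasks are observed together, so the number of centres is a natural measure of cost. The kernel itself is often designed through a feature map. It is therefore useful to know how well a given number of centres can reproduce the functions that the features describe.

The qualitative answer belongs to the theory of universal kernels, begun by Steinwart (2001) and developed by Micchelli et al. (2006). For multi-task kernels it is the main result of Caponnetto et al. (2008, Theorem 4): on each compact set, kernel sections and features have the same uniformly closed span. Carmeli et al. (2010) weakened the continuity hypothesis and connected universality with density in $L^p$. Guella (2020) studied a differentiable version. These results concern closures and do not say how many centres are needed.

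For scalar kernels, quantitative answers have appeared recently. They compare the error of interpolation at $m$ centres with the error $d_n$ of the best $n$ features. The factor $n+1$ for $m=n$ follows from Binev et al. (2011), and Krieg et al. (2026) obtained a factor of order $\sqrt n$ for $m=2n$. Following work of Neumayer et al. (2026), Neumayer and Ullrich (2026) found the sharp factor $(m+1)/(m+1-n)$ for interpolation. Their theorem is the closest to ours.

It can be applied to $T$ tasks in two direct ways. Treating each pair of an input and an output direction as a scalar input gives the factor $(m+1)/(m+1-nT)$, provided that $m\ge nT$. Passing to the Hilbert–Schmidt norm gives $\sqrt T(m+1)/(m+1-n)$. Neither captures the true dependence on $T$. For instance, if $T=n$ and $m=n^2$, all the factors just mentioned grow at least like $\sqrt n$. We show that the best factor tends to $2$.

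More generally, we prove explicit bounds for all $m\ge n$ and all $T$, both for best approximation and for interpolation. They are asymptotically exact in the range stated in the abstract, and they imply the theorem of Caponnetto et al. (2008). The bound for best approximation is new even for one task. In that case its constant is the one known for column selection in the Frobenius norm (Guruswami and Sinop, 2012), where the error is an average rather than a maximum.

The proof selects centres in two rounds. The first round confines the remaining error to an ellipsoid whose enlargement over a ball has controlled rank and trace. The second round maximizes a volume, which for best approximation is measured in a metric adapted to that ellipsoid. Volume maximization is an established tool, and our Lemma 5 is a variant of the argument of Neumayer and Ullrich (2026); see also de Hoog and Hegland (2023) and Ullrich (2026). The ellipsoid, the change of metric and the matching multi-task examples are the new ingredients.

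Section 2 defines the quantities to be compared and introduces two families of kernels. Section 3 contains the main result, Theorem 3. Section 4 derives its consequences for universality and vector measures. Section 5 uses the two families to prove optimality.

## 2. Kernel Sections and Shared Features

All Hilbert spaces are real, and $\mathbb N_k=\{1,\dots,k\}$. Let $\mathcal Z$ be a nonempty compact subset of a Hausdorff input space. Let $\mathcal Y$ be the output Hilbert space and $T=\dim\mathcal Y\le\infty$ the number of tasks. We consider kernels

$$K(x,z)=\Phi(x)^*\Phi(z),$$

where $\mathcal W$ is a Hilbert space and $\Phi:\mathcal Z\to\mathcal L(\mathcal Y,\mathcal W)$ is continuous in the operator norm. Every multi-task kernel that is continuous in the operator norm has this form: take $\mathcal W$ to be its reproducing kernel Hilbert space $\mathcal H_K$ and $\Phi(x)y=K(\cdot,x)y$.

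We write $f_w=\Phi(\cdot)^*w$. The functions $f_w$ with $\|w\|\le1$ form the unit ball of $\mathcal H_K$. Distances between functions are measured in $\mathcal C(\mathcal Z,\mathcal Y)$, with the norm $\|f\|_\infty=\max_x\|f(x)\|$. Table 1 lists the remaining notation.

| notation | meaning |
|---|---|
| $X$ | finite set of centres in $\mathcal Z$ |
| $\mathcal S_X$ | $\operatorname{span}\{K(\cdot,x)y:x\in X,\ y\in\mathcal Y\}$ |
| $\mathcal W_X$ | closed span of $\{\Phi(x)y:x\in X,\ y\in\mathcal Y\}$ |
| $P_X,\ Q_X$ | orthogonal projections onto $\mathcal W_X$ and $\mathcal W_X^\perp$ |
| $\mathcal C_K(\mathcal Z,\mathcal Y)$ | uniform closure of $\bigcup_X\mathcal S_X$ |
| $\mathcal C_\Phi(\mathcal Z,\mathcal Y)$ | uniform closure of $\{f_w:w\in\mathcal W\}$ |
| $\mathbf e_i$ | coordinate vector in a Euclidean space |

Table 1: Symbols used below.

The function $f_{P_Xw}$ is the minimal norm interpolant of $f_w$ on $X$. It lies in the closure of $\mathcal S_X$.

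**Definition 1** *The errors of best approximation and of interpolation with centres $X$ are*

$$e(X)=\sup_{\|w\|\le1}\operatorname{dist}(f_w,\mathcal S_X),\qquad g(X)=\sup_{\|w\|\le1}\|f_w-f_{P_Xw}\|_\infty .$$

*Their infima over all $X$ with at most $m$ points are denoted by $e_m$ and $g_m$.*

Thus $e_m\le g_m$, and the centres may not depend on the target function. Since $f_w$ vanishes on $X$ exactly when $w\perp\mathcal W_X$, we have

$$g(X)=\max_{x\in\mathcal Z}\|Q_X\Phi(x)\|=\sup\{\|f_w\|_\infty:\|w\|\le1,\ f_w|_X=0\}. \tag{1}$$

In particular, no method based on the values on $X$ has a smaller worst case error than $g(X)$.

**Definition 2** *The $n$-th feature width is*

$$d_n=\inf\ \max_{x\in\mathcal Z}\Big\|\Phi(x)-\sum_{j\in\mathbb N_n}\phi_j(x)A_j\Big\|,$$

*where the infimum is over continuous functions $\phi_j:\mathcal Z\to\mathbb R$ and operators $A_j\in\mathcal L(\mathcal Y,\mathcal W)$.*

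This is the least worst case error of the model $f_w\approx\sum_j\phi_jA_j^*w$, in which all tasks share $n$ scalar features and each task has its own coefficients. A partition of unity shows that $d_n$ is the Kolmogorov width of the compact set $\Phi(\mathcal Z)$ in $\mathcal L(\mathcal Y,\mathcal W)$. Hence $d_n\to0$, even if $T=\infty$. For $T=1$ it is the benchmark used by Neumayer and Ullrich (2026).

The following kernels will turn out to be extremal. Their widths are estimated in Section 5.

**Example 1** *Let $\mathcal Z$ be finite, let $\{w_z:z\in\mathcal Z\}$ be orthonormal in $\mathcal W$, and let $y_z$ be unit vectors in $\mathcal Y$. The feature map*

$$\Phi(z)y=\alpha\,(y,y_z)\,w_z$$

*defines a* diagonal kernel of height $\alpha>0$.

Every function in $\mathcal S_X$ vanishes outside $X$, whereas $\|f_{w_z}(z)\|=\alpha$. Therefore $e_m\ge\alpha$ whenever $|\mathcal Z|>m$.

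**Example 2** *Let $b\ge n$, and let $\Pi$ be an orthogonal projection of rank $n$ on $\mathbb R^b$ whose diagonal entries all equal $n/b$. For $\alpha,\beta>0$ put $M=\alpha\Pi+\beta(I-\Pi)$. With $\mathcal Z=\mathbb N_b\times\mathbb N_T$, $\mathcal Y=\mathbb R^T$ and $\mathcal W=\mathbb R^b\otimes\mathbb R^T$, define*

$$\Phi(i,q)y=y_q\,M\mathbf e_i\otimes\mathbf e_q .$$

Such a projection exists by the theorem of Horn (1954) that any vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. For $T=1$ this is essentially the example of Neumayer and Ullrich (2026).

## 3. Approximation of Features by Kernel Sections

For $p\in\{1,2\}$ define

$$\Psi_p(\theta)=\begin{cases}\Big(\sup\limits_{0<t<1}(1-t)^{p/2}\big(1-\theta+\theta t^{p/2}\big)\Big)^{-1/p},&0\le\theta\le1,\\[2mm] 1+\sqrt\theta,&\theta\ge1.\end{cases} \tag{2}$$

Both functions are continuous and nondecreasing, with $\Psi_p(0)=1$ and $\Psi_p(1)=2$. Maximizing a quadratic gives

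$$\Psi_2(\theta)=\begin{cases}(1-\theta)^{-1/2},&0\le\theta\le\frac12,\\ 2\sqrt\theta,&\frac12\le\theta\le1,\\ 1+\sqrt\theta,&\theta\ge1.\end{cases}$$

**Theorem 3** *Let $K$ be a continuous multi-task kernel on $\mathcal Z$ with $T$ tasks, and let $m\ge n\ge1$.*

1. *If $T<\infty$, then*
$$e_m\le\Psi_2(\theta)\,d_n\quad\text{and}\quad g_m\le\Psi_1(\theta)\,d_n,\qquad\text{where }\ \theta=\frac{nT}{(\sqrt{m+1}-\sqrt n)^2}.$$

2. *If $nT\le m$, then*
$$e_m\le\sqrt{\frac{m+1}{m+1-nT}}\;d_n .$$

3. *For every $T\le\infty$,*
$$g_m\le\Big(1+\sqrt{\frac{nm}{m+1-n}}\Big)d_n\qquad\text{and}\qquad g_{4^n}\le5\,d_n .$$

Parts 1 and 2 are the substance of the theorem. Part 3 rests on known arguments and covers very large or infinite $T$; compare Krieg et al. (2026) and Kashin et al. (2023).

The theorem will follow from Lemmas 4, 5 and 6 and Proposition 7. The first lemma is a known property of designs of maximal determinant (see e.g. Mikhalev and Oseledets, 2018). Its proof is in the appendix.

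**Lemma 4** *Let $\phi:\mathcal Z\to\mathbb R^n$ be continuous and let $k\ge n$. There are $x_1,\dots,x_k\in\mathcal Z$, not necessarily distinct, such that every $\phi(x)$ can be written as $\sum_i c_i\phi(x_i)$ with $\sum_i c_i^2\le n/(k+1-n)$.*

The next lemma provides the second round of selection.

**Lemma 5** *Let $\mathcal D\subseteq\mathcal W$ be nonempty and compact, and let $B$ be a bounded operator with $\|Ba\|\le1$ for all $a\in\mathcal D$. Let $r\ge0$ be an integer and $h>0$. Suppose that*

$$\frac1{r+1}\sum_{j\in\mathbb N_{r+1}}(Bu_j,u_j)\ge h\quad\text{for all orthonormal }u_1,\dots,u_{r+1}\in\mathcal W. \tag{3}$$

*Then there is a space $F$, spanned by at most $r$ elements of $\mathcal D$, such that $\operatorname{dist}(a,F)\le1/h$ for all $a\in\mathcal D$.*

**Proof** We may assume that the span of $\mathcal D$ has dimension greater than $r$. Choose $a_1,\dots,a_r\in\mathcal D$ with maximal Gram determinant and let $F$ be their span. Take any $a_{r+1}\in\mathcal D\setminus F$. Let $G$ be the span of $a_1,\dots,a_{r+1}$, let $\Gamma$ be their Gram matrix, and let $b_1,\dots,b_{r+1}\in G$ be the dual basis.

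By Cramer's rule, $\|b_i\|^2=(\Gamma^{-1})_{ii}$ is the Gram determinant of the family without $a_i$, divided by $\det\Gamma$. Maximality therefore gives

$$\|b_i\|\le\|b_{r+1}\|=1/\operatorname{dist}(a_{r+1},F).$$

Compute the trace of the compression of $B$ to $G$, first in an orthonormal basis and then in the basis $(a_i)$. This yields

$$(r+1)h\le\sum_{i\in\mathbb N_{r+1}}(Ba_i,b_i)\le\frac{r+1}{\operatorname{dist}(a_{r+1},F)}.\qquad\blacksquare$$

For best approximation we apply this lemma in a different metric and then use duality.

**Lemma 6** *Let $\Lambda$ be a bounded, positive, invertible operator on $\mathcal W$. Let $\mathcal D$ be nonempty and compact, with $\|\Lambda^{-1/2}a\|\le1$ for all $a\in\mathcal D$. Suppose that (3) holds for $B=\Lambda^{-1}$. Then there is a space $F$, spanned by at most $r$ elements of $\mathcal D$, such that*

$$\inf_{v\in F}\ \max_{a\in\mathcal D}|(w-v,a)|\le h^{-1/2}\|w\|,\qquad w\in\mathcal W. \tag{4}$$

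**Proof** Lemma 5 applies to the set $\Lambda^{1/2}\mathcal D$ and the operator $\Lambda^{-1}$. It gives a space $F$ of the required form with

$$\inf_{v\in F}\|\Lambda^{1/2}(a-v)\|\le1/h,\qquad a\in\mathcal D. \tag{5}$$

Fix $w$. The left side of (4) is a distance to a subspace of $\mathcal C(\mathcal D)$. By the Hahn–Banach and Riesz theorems, it equals $\int(w,a)\,d\nu(a)$ for some signed measure $\nu$ of norm at most one that annihilates the functions $(v,\cdot)$, $v\in F$.

Put $u=\int a\,d\nu(a)$. Then $u\perp F$ and $\|\Lambda^{-1/2}u\|\le1$. For $a\in\mathcal D$ and $v\in F$ we have

$$(u,a)=\big(\Lambda^{-1/2}u,\ \Lambda^{1/2}(a-v)\big),$$

so $|(u,a)|\le1/h$ by (5). Integrating against $\nu$ gives $\|u\|^2\le1/h$. Hence the left side of (4) equals $(w,u)\le h^{-1/2}\|w\|$. ∎

We now describe what the second round achieves after a given first round.

**Proposition 7** *Assume that every $\Phi(x)$ is a compact operator. Let $X_0\subseteq\mathcal Z$ have at most $k\ge0$ points, and put $Q=Q_{X_0}$. Suppose that a positive trace class operator $S$ satisfies*

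$$\|\Phi(x)^*Qw\|\le\|w\|+(Sw,w)^{1/2},\qquad x\in\mathcal Z,\ w\in\mathcal W. \tag{6}$$

*Let $r\ge0$ and $\theta>0$, and write $\varepsilon_1=g_{k+r}$ and $\varepsilon_2=e_{k+r}$. The following hold for $p\in\{1,2\}$.*

*(a) If $\operatorname{tr}S\le\theta(r+1)$, then $\varepsilon_p\le1+\sqrt\theta$.*

*(b) If both $\operatorname{tr}S$ and $\operatorname{rank}S$ are at most $\theta(r+1)$, then $\varepsilon_p\le\Psi_p(\theta)$.*

*(c) If $\operatorname{rank}S\le\theta(r+1)$ and $\theta<1$, then $\varepsilon_p\le(1-\theta)^{-1/p}$.*

**Proof** The set $\mathcal D=\{Q\Phi(x)y:x\in\mathcal Z,\ \|y\|\le1\}$ is compact, being a continuous image of the product of $\mathcal Z$ and the weakly compact unit ball of $\mathcal Y$. Fix $t\in(0,1)$ and put

$$\Lambda=\frac St+\frac I{1-t}.$$

By (6) and the Cauchy–Schwarz inequality, $|(a,w)|\le(\Lambda w,w)^{1/2}$ for $a\in\mathcal D$. Taking $w=\Lambda^{-1}a$ shows that $\|\Lambda^{-1/2}a\|\le1$.

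We first claim that

$$\text{if (3) holds for }B=\Lambda^{-p/2},\text{ then }\varepsilon_p\le h^{-1/p}. \tag{7}$$

Take $F$ from Lemma 5 if $p=1$ and from Lemma 6 if $p=2$. It is spanned by at most $r$ vectors $Q\Phi(z_j)y_j$. Let $X$ consist of $X_0$ and the points $z_j$, so that $\mathcal W_{X_0}+F\subseteq\mathcal W_X$.

For $p=1$ and $\|y\|\le1$ we get $\|Q_X\Phi(x)y\|\le\operatorname{dist}(Q\Phi(x)y,F)\le1/h$, and (1) applies. For $p=2$, every $v\in F$ satisfies $Qv=v$, and so

$$\big(f_w(x)-f_{P_{X_0}w+v}(x),\,y\big)=\big(w-v,\ Q\Phi(x)y\big).$$

The function $f_{P_{X_0}w+v}$ lies in the closure of $\mathcal S_X$, so (4) gives $e(X)\le h^{-1/2}$. This proves (7).

It remains to find $h$. Let $u_1,\dots,u_{r+1}$ be orthonormal, and let $\pi$ be the average of the spectral measures of $S$ at these vectors. It is a probability measure on $[0,\infty)$ with

$$\int\sigma\,d\pi(\sigma)\le\frac{\operatorname{tr}S}{r+1},\qquad \pi\big((0,\infty)\big)\le\frac{\operatorname{rank}S}{r+1}.$$

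The average in (3) equals $\int H\,d\pi$, where

$$H(\sigma)=\Big(\frac\sigma t+\frac1{1-t}\Big)^{-p/2}$$

is positive, decreasing and convex.

In case (a), Jensen's inequality allows $h=H(\theta)$. For $t=\sqrt\theta/(1+\sqrt\theta)$ this equals $(1+\sqrt\theta)^{-p}$.

In case (b) we may assume that $\theta<1$, by (a). Then $\pi=(1-\theta)\delta_0+\theta\pi'$, where $\pi'$ is a probability measure with mean at most one. Jensen's inequality for $\pi'$ allows

$$h=(1-\theta)H(0)+\theta H(1)=(1-t)^{p/2}\big(1-\theta+\theta t^{p/2}\big).$$

We then optimize over $t$ and use (2).

In case (c) we take $h=(1-\theta)H(0)$ and let $t\to0$. ∎

Since $(1-\theta)H(0)+\theta H(1)\ge H(\theta)$ for $\theta\le1$, this proof also shows that $\Psi_p(\theta)\le1+\sqrt\theta$ for all $\theta$.

**Proof of Theorem 3** It suffices to prove each bound with an arbitrary $\delta>d_n$ in place of $d_n$. After rescaling $\Phi$ we may take $\delta=1$. Thus

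$$\Phi=L+R,\qquad L(x)=\sum_{j\in\mathbb N_n}\phi_j(x)A_j,\qquad\|R(x)\|\le1 .$$

Let $U=A_1\mathcal Y+\dots+A_n\mathcal Y$, a space of dimension at most $nT$.

*Part 1.* Put $\xi=\sqrt{n(m+1)}$, $k=\lfloor\xi\rfloor$, $r=m-k$ and $\gamma=n/(k+1-n)$. Then $n\le k\le m$, and

$$\frac{\gamma k}{r+1}\le\frac{n\xi}{(\xi-n)(m+1-\xi)}=\frac n{(\sqrt{m+1}-\sqrt n)^2}. \tag{8}$$

Choose $X_0=\{x_1,\dots,x_k\}$ by Lemma 4 for $\phi=(\phi_1,\dots,\phi_n)$. Put $Q=Q_{X_0}$ and

$$S=\gamma\sum_{i\in\mathbb N_k}QL(x_i)L(x_i)^*Q .$$

For each $x$ we have $L(x)=\sum_ic_iL(x_i)$ with $\sum_ic_i^2\le\gamma$. The Cauchy–Schwarz inequality gives $\|L(x)^*Qw\|\le(Sw,w)^{1/2}$, and (6) follows.

The operators $L(x_i)$ may be arbitrarily large. However, $Q\Phi(x_i)=0$, so $QL(x_i)=-QR(x_i)$. With $\|\cdot\|_{\mathrm{HS}}$ denoting the Hilbert–Schmidt norm, we obtain

$$\operatorname{tr}S=\gamma\sum_{i\in\mathbb N_k}\|QR(x_i)\|_{\mathrm{HS}}^2\le\gamma kT. \tag{9}$$

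The range of $S$ lies in $QU$, so $\operatorname{rank}S\le nT\le\gamma kT$. By (8), $\gamma kT\le\theta(r+1)$. Proposition 7(b) now gives both inequalities.

*Part 2.* Take $X_0=\emptyset$, $k=0$ and $r=m$. Let $S$ be the orthogonal projection onto $U$ multiplied by $\max_x\|L(x)\|^2$. Then (6) holds, and we apply Proposition 7(c) with $p=2$ and $\theta=nT/(m+1)$.

*Part 3.* We use the device of taking powers, as in Barvinok (2014). There are $N=\binom{n+\ell-1}{\ell}$ monomials of degree $\ell$ in $\phi_1,\dots,\phi_n$. For $k\ge N$, apply Lemma 4 to the vector of these monomials to obtain $X=\{x_1,\dots,x_k\}$.

For unit vectors $y$ and $w$, the function $\psi(x)=(Q_XL(x)y,w)$ is a linear combination of the $\phi_j$. Moreover $|\psi(x_i)|\le1$, because $Q_XL(x_i)=-Q_XR(x_i)$. Hence

$$|\psi(x)|^\ell=\Big|\sum_ic_i\psi(x_i)^\ell\Big|\le\Big(\frac{kN}{k+1-N}\Big)^{1/2}.$$

By (1), $g_k\le1+\big(kN/(k+1-N)\big)^{1/(2\ell)}$. The first bound is the case $\ell=1$, $k=m$. The second is the case $\ell=n$, $k=N\le4^n$. ∎

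## 4. Consequences for Universality

Caponnetto et al. (2008, Theorem 11) also express their result through vector measures: a measure that annihilates all kernel sections annihilates all features. Theorem 3 gives a version in which only $m$ centres are tested.

Let $\mu$ be a regular $\mathcal Y$-valued Borel measure on $\mathcal Z$ with finite total variation $\|\mu\|$. We write $\int\Phi\,d\mu$ for the vector in $\mathcal W$ whose inner product with $w$ is $\int(f_w,d\mu)$.

**Corollary 8** *Let $\varepsilon$ exceed one of the bounds for $e_m$ or $g_m$ in Theorem 3. There is a set $X$ of at most $m$ centres with the following properties.*

1. *For all $f\in\mathcal C(\mathcal Z,\mathcal Y)$ and $w\in\mathcal W$, $\ \operatorname{dist}(f,\mathcal S_X)\le\|f-f_w\|_\infty+\varepsilon\|w\|$.*
2. *If $\mu$ annihilates $\mathcal S_X$, then $\|\int\Phi\,d\mu\|\le\varepsilon\|\mu\|$.*

*In particular, $\mathcal C_K(\mathcal Z,\mathcal Y)=\mathcal C_\Phi(\mathcal Z,\mathcal Y)$ for every $\mathcal Y$.*

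**Proof** Choose $X$ with $e(X)\le\varepsilon$. The first property is the triangle inequality. For the second, note that $\int(f_w,d\mu)=\int(f_w-f,d\mu)$ for all $f\in\mathcal S_X$.

Finally, $e_{4^n}\le5d_n\to0$, so every $f_w$ belongs to $\mathcal C_K(\mathcal Z,\mathcal Y)$. The reverse inclusion follows from $K(\cdot,x)y=f_{\Phi(x)y}$. ∎

When the operators $K(x,x)$ have finite trace, the dimension of $\mathcal Y$ can be replaced by an effective number of tasks $\tau$.

**Corollary 9** *Let $T\le\infty$, and let every $K(x,x)$ be of trace class. Suppose that $\Phi=\sum_{j\in\mathbb N_n}\phi_jA_j+R$ with continuous $\phi_j$, and that for some $\delta,\tau>0$ we have $\|R(x)\|\le\delta$ and $\|R(x)\|_{\mathrm{HS}}^2\le\tau\delta^2$ on $\mathcal Z$. Then, for $m\ge n$,*

$$g_m\le\Big(1+\frac{\sqrt{n\tau}}{\sqrt{m+1}-\sqrt n}\Big)\delta .$$

**Proof** Each $\Phi(x)$ is Hilbert–Schmidt, and hence compact. Repeat the proof of part 1 of Theorem 3 with $\tau$ in place of $T$ in (9), and use Proposition 7(a). ∎

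## 5. Extremal Kernels

Let $C_e(m,n,T)$ and $C_g(m,n,T)$ be the smallest constants for which $e_m\le C_ed_n$ and $g_m\le C_gd_n$ hold for all compact $\mathcal Z$ and all continuous kernels with at most $T$ tasks. Clearly $C_e\le C_g$. The factors in Theorem 3 are nondecreasing in $T$, so they bound these constants from above.

**Theorem 10** *Let $m\ge n\ge1$.*

1. *If $m/n\to\infty$ and $m/(T\log m)\to\infty$, then*
$$\frac{C_e(m,n,T)}{\Psi_2(nT/m)}\to1\qquad\text{and}\qquad\frac{C_g(m,n,T)}{\Psi_1(nT/m)}\to1 .$$

2. *If $T=1$, or if $T$ divides $m+1$ and $m+1\ge2nT$, then*
$$C_e(m,n,T)=\sqrt{\frac{m+1}{m+1-nT}} .$$

3. *Let $T\le\infty$ and $m\le(2n)^\ell$, where $\ell\in\mathbb N$. Put $s=m+1-n$ and*
$$\Theta=1+\frac{\sqrt{nm\min\{T,s\}}}{s}.$$
*Then $\Theta/(120\ell)\le C_g(m,n,T)\le3\Theta$. If $m\ge2n-1$, the same bounds hold for $C_e$.*

We prove the theorem in the next three subsections.

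### 5.1 Kernels Built from a Projection

**Proposition 11** *Let $b\ge n$ be an integer with $bT>m$, where $T<\infty$, and put $\vartheta=n/b$. Then $C_e\ge\Psi_2(\vartheta)$ and $C_g\ge\Psi_1(\vartheta)$. If $T=1$, then also $C_e\ge(1-\vartheta)^{-1/2}$.*

**Proof** Consider Example 2. For $\lambda>0$, the operators $L(i,q)y=\lambda\,\Pi\mathbf e_i\otimes y$ lie in a space of dimension $n$. The difference $\Phi(i,q)-L(i,q)$ maps the coordinate vectors of $\mathcal Y$ to mutually orthogonal vectors. The image of $\mathbf e_q$ has norm $\|(M-\lambda\Pi)\mathbf e_i\|$, and the other images have norm $\lambda\sqrt\vartheta$. Thus $d_n\le1$ provided that

$$(\alpha-\lambda)^2\vartheta+\beta^2(1-\vartheta)\le1\qquad\text{and}\qquad\lambda^2\vartheta\le1. \tag{10}$$

The second condition is not needed when $T=1$.

If $\alpha=\beta$, the kernel is diagonal on $bT>m$ points, so $e_m\ge\alpha$. When $\vartheta\le\frac12$ or $T=1$, take $\alpha=\beta=\lambda=(1-\vartheta)^{-1/2}$. When $\frac12\le\vartheta\le1$, take $\alpha=\beta=2\sqrt\vartheta$ and $\lambda=\vartheta^{-1/2}$; then (10) holds because $(2\vartheta-1)^2+4\vartheta(1-\vartheta)=1$. This proves the claims about $C_e$, and the claim about $C_g$ for $\vartheta=1$.

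Now let $\vartheta<1$. Any set of at most $m$ centres misses some point $(i,q)$. For $w=M^{-1}\mathbf e_i\otimes\mathbf e_q$, the function $f_w$ equals $\mathbf e_q$ at that point and vanishes elsewhere. By (1),

$$\frac1{g_m}\le\|w\|=\Big(\frac\vartheta{\alpha^2}+\frac{1-\vartheta}{\beta^2}\Big)^{1/2}. \tag{11}$$

By continuity there is $c\in(0,1)$ with $\sqrt{c(1+c)}/(1-c)=\vartheta/(1-\vartheta)$. The values

$$\lambda=\frac1{\sqrt\vartheta},\qquad\alpha=\frac{1+c}{\sqrt\vartheta},\qquad\beta=\sqrt{\frac{1-c^2}{1-\vartheta}}$$

satisfy (10). The right side of (11) is then the length of the vector

$$\Big(\frac\vartheta{1+c},\ \frac{1-\vartheta}{\sqrt{1-c^2}}\Big).$$

By the choice of $c$, this vector is a positive multiple of the unit vector $(\sqrt c,\sqrt{1-c})$. With $t=c/(1+c)$, its length is therefore

$$\frac{\vartheta\sqrt c}{1+c}+\frac{1-\vartheta}{\sqrt{1+c}}=\sqrt{1-t}\,\big(1-\vartheta+\vartheta\sqrt t\big)\le\frac1{\Psi_1(\vartheta)}.\qquad\blacksquare$$

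Part 2 of Theorem 10 follows by taking $b=(m+1)/T$ and using part 2 of Theorem 3.

### 5.2 Kernels Built from Nearly Orthogonal Systems

**Proposition 12** *Let $bT>m$, where $T<\infty$, and let $\eta>0$. For each $q\in\mathbb N_T$, let $\{u_{iq}:i\in\mathbb N_b\}$ be orthonormal in $\mathbb R^n$. Suppose that*

$$\sum_{j\in\mathbb N_b}(u_{iq},u_{jq'})^2\le\eta^2\qquad\text{for all }i\text{ and all }q\ne q'. \tag{12}$$

*Then there is a diagonal kernel with $T$ tasks on $bT$ points, of height $1+1/\eta$, for which $d_n\le1$. In particular, $C_e\ge1+1/\eta$.*

**Proof** On $\mathbb N_b\times\mathbb N_T$ define

$$\Phi(i,q)y=\Big(1+\frac1\eta\Big)y_q\,\mathbf e_i\otimes\mathbf e_q,\qquad L(i,q)y=\frac1\eta\sum_{j,q'}y_{q'}\,(u_{iq},u_{jq'})\,\mathbf e_j\otimes\mathbf e_{q'} .$$

The operator $L(i,q)$ is a fixed linear function of $u_{iq}\in\mathbb R^n$, so these operators span a space of dimension at most $n$. The difference $\Phi(i,q)-L(i,q)$ maps $\mathbf e_q$ to $\mathbf e_i\otimes\mathbf e_q$. By (12), it maps each other $\mathbf e_{q'}$ to a vector in $\mathbb R^b\otimes\mathbf e_{q'}$ of norm at most one. These images are mutually orthogonal, so the difference has norm one. ∎

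**Proof of part 1 of Theorem 10** The functions $\Psi_p$ are continuous and positive on $[0,\infty)$ and equal $1+\sqrt\theta$ for large $\theta$. Hence $\Psi_p(\theta')/\Psi_p(\theta)\to1$ whenever $\theta'/\theta\to1$. Since $m/n\to\infty$, the upper bounds follow from part 1 of Theorem 3.

For the lower bounds put $b=\lceil(m+1)/T\rceil$. Then $bT/m\to1$ and $b/\log m\to\infty$. If $b\ge n$, we use Proposition 11.

If $b<n$, draw $T$ independent, uniformly distributed orthonormal systems of size $b$ in $\mathbb R^n$. Lévy's inequality (Vershynin, 2018, Theorem 5.1.4) states that a $1$-Lipschitz function on the unit sphere exceeds its mean by more than $\varepsilon$ with probability at most $2\exp(-c_0n\varepsilon^2)$, where $c_0>0$ is absolute. The norm of the projection onto a fixed $b$-dimensional space is such a function, and its mean is at most $\sqrt{b/n}$.

A union bound over at most $bT^2$ events shows that (12) holds with positive probability for

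$$\eta=\sqrt{\frac bn}+\sqrt{\frac{\log(4bT^2)}{c_0n}}=(1+o(1))\sqrt{\frac bn}.$$

Proposition 12 gives $C_g\ge C_e\ge1+(1-o(1))\sqrt{n/b}$. Since $\Psi_p(n/b)=1+\sqrt{n/b}$ in this case, the proof is complete. ∎

### 5.3 Many Tasks and Few Extra Centres

It remains to prove part 3 of Theorem 10. For $T\ge s$, the upper bound is part 3 of Theorem 3. For $T<s$, it follows from part 1 of that theorem, because $\Psi_1(\theta)\le1+\sqrt\theta$ and $(\sqrt{m+1}-\sqrt n)^{-1}\le3\sqrt m/s$.

For $m\ge2n-1$, the lower bound is given by the next lemma. Its construction combines the polynomial graphs of DeVore (2007) with Hadamard matrices, in the manner of Wocjan and Beth (2005).

**Lemma 13** *If $2n-1\le m\le(2n)^\ell$, there is a diagonal kernel with at most $T$ tasks, on more than $m$ points, with $d_n\le1$ and height at least $\Theta/(30\ell)$.*

**Proof** Put $T'=\min\{T,m\}$ and $b=\lceil(m+1)/T'\rceil\le2m/T'$. Since $m/2\le s\le m$,

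$$\Theta\le1+2\sqrt{nT'/m}\le1+3\sqrt{n/b}.$$

If $n<4b$, then $\Theta\le7$, and a scalar diagonal kernel of height one on $m+1$ points suffices.

Otherwise, let $\kappa$ be the largest power of two with $\kappa^2\le n$. Then $\kappa^2>n/4\ge b$ and $\kappa\ge2$. Also $2n<8\kappa^2\le\kappa^5$, so $T'\le\kappa^{5\ell}$. We can therefore choose $T'$ distinct polynomials $p_q$ over the field $\mathbb F_\kappa$, with zero constant term and degree at most $5\ell$.

For fixed $q$, the graphs of $p_q+c$, $c\in\mathbb F_\kappa$, partition $\mathbb F_\kappa^2$. On each graph place the rows of a Hadamard matrix of order $\kappa$, scaled by $\kappa^{-1/2}$. This gives an orthonormal basis of $\mathbb R^{\kappa^2}\subseteq\mathbb R^n$, from which we keep $b$ vectors $u_{iq}$.

Graphs belonging to different indices $q$ meet in at most $5\ell$ points. Hence $|(u_{iq},u_{jq'})|\le5\ell/\kappa$ for $q\ne q'$, and (12) holds with $\eta=10\ell\sqrt{b/n}$. Proposition 12 gives the height $1+\sqrt{n/b}/(10\ell)\ge\Theta/(30\ell)$. ∎

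Finally, let $m<2n-1$, so that $2s<m+1$. Apply Lemma 13 with $(2s-1,s,1)$ in place of $(m,n,\ell)$, and restrict the kernel to $2s$ points. We obtain a feature map $\Phi_0(z)y=\alpha(y,y_z)w_z$, $z\in\mathbb N_{2s}$, with

$$d_s\le1,\qquad\alpha\ge\big(1+\sqrt{\min\{T,s\}}\big)/30 .$$

Partition $\mathcal Z=\mathbb N_{m+1}$ into $2s$ groups $G_z$, each of size at least $\lfloor(m+1)/(2s)\rfloor\ge(m+1)/(4s)$. For $i\in G_z$ and $\rho>0$ define

$$\sigma_i=\mathbf e_i-\frac1{|G_z|}\sum_{j\in G_z}\mathbf e_j,\qquad\Phi(i)y=(y,y_z)\,\big(\alpha w_z\oplus\rho\sigma_i\big).$$

The operators $y\mapsto(y,y_z)\sigma_i$ span a space of dimension $m+1-2s=n-s$. Adding this space to the $s$-dimensional spaces that approximate $\Phi_0$ shows that $d_n\le1$ for $\Phi$.

Any set of at most $m$ centres misses some $i$, say $i\in G_z$. For

$$w=\frac{w_z}{\alpha|G_z|}\oplus\frac{\mathbf e_i}\rho,$$

the function $f_w$ equals $y_z$ at $i$ and vanishes at all other points. Using (1) and letting $\rho\to\infty$, we conclude that

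$$C_g\ge\frac{m+1}{4s}\,\alpha\ge\frac{m+1}{120\,s}\Big(1+\sqrt{\min\{T,s\}}\Big)\ge\frac\Theta{120}.$$

This completes the proof of Theorem 10. ∎

The lower bounds remain valid if only universal kernels are admitted. In each example, replace $\Phi(z)y$ by $\Phi(z)y\oplus\varepsilon(\mathbf e_z\otimes y)$. The new kernel is strictly positive definite on a finite set and has finitely many tasks, so it is universal. The width increases by at most $\varepsilon$. The test functions $f_w$ and the values of $K$ off the diagonal are unchanged.

## 6. Conclusion

We have strengthened the identity $\mathcal C_K(\mathcal Z,\mathcal Y)=\mathcal C_\Phi(\mathcal Z,\mathcal Y)$ to an inequality between $m$ centres and $n$ shared features. By Theorem 3, kernel sections match the best $n$ shared features within a factor $A>1$ as soon as

$$m+1\ge n\big(1+\sqrt{\omega T}\big)^2,\qquad\omega=\begin{cases}A^2/(A^2-1),&1<A\le\sqrt2,\\ 4/A^2,&\sqrt2\le A\le2,\\ (A-1)^{-2},&A\ge2.\end{cases}$$

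By Theorem 10, the leading term $\omega nT$ cannot be reduced when $A$ is fixed, $T\to\infty$ and $n/\log T\to\infty$. This is so even for universal kernels.

Two ranges are not settled here. We have not determined the order of $C_e$ for several tasks when $m/n\to1$. Nor have we determined the order of either constant when $m$ grows faster than every power of $n$ and $T$ exceeds $m/\log m$. The centres are obtained by maximizing determinants, and we make no claim about the cost of computing them.

## References

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014(16): 4341–4356, 2014.

P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*, 43: 1457–1472, 2011.

A. Caponnetto, C. A. Micchelli, M. Pontil, and Y. Ying. Universal multi-task kernels. *J. Machine Learning Research*, 9: 1615–1646, 2008.

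C. Carmeli, E. De Vito, A. Toigo, and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 8: 19–61, 2010.

F. de Hoog and M. Hegland. A note on error bounds for pseudo skeleton approximations of matrices. *Linear Algebra Appl.*, 669: 102–117, 2023.

R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23: 918–925, 2007.

J. C. Guella. Operator valued positive definite kernels and differentiable universality. arXiv:2003.11199, 2020.

V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*, 1207–1214, 2012.

A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 76: 620–630, 1954.

B. Kashin, S. Konyagin, and V. Temlyakov. Sampling discretization of the uniform norm. *Constructive Approximation*, 57: 663–694, 2023.

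D. Krieg, K. Pozharska, M. Ullrich, and T. Ullrich. Sampling projections in the uniform norm. *J. Math. Anal. Appl.*, 553: 129873, 2026.

C. A. Micchelli, Y. Xu, and H. Zhang. Universal kernels. *J. Machine Learning Research*, 7: 2651–2667, 2006.

A. Mikhalev and I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*, 538: 187–211, 2018.

S. Neumayer, K. Pozharska, and T. Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *J. Machine Learning Research*, 2: 67–93, 2001.

M. Ullrich. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098, 2026.

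R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. Wocjan and T. Beth. New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.*, 5: 93–101, 2005.

## Appendix

**Proof of Lemma 4** The case $\phi=0$ is trivial. Since $n/(k+1-n)$ increases with $n$, we may pass to the span of $\phi(\mathcal Z)$ and assume that it is $\mathbb R^n$. By compactness, there are $x_1,\dots,x_k$ that maximize the determinant of

$$\Sigma=\sum_{i\in\mathbb N_k}\phi(x_i)\phi(x_i)^\top,$$

and the maximum is positive.

Given $x=x_{k+1}\in\mathcal Z$, put $\Sigma'=\Sigma+\phi(x)\phi(x)^\top$. Each $n$-element subset of $\mathbb N_{k+1}$ omits $k+1-n$ indices. The Cauchy–Binet formula and maximality therefore give

$$(k+1-n)\det\Sigma'=\sum_{i\in\mathbb N_{k+1}}\det\big(\Sigma'-\phi(x_i)\phi(x_i)^\top\big)\le(k+1)\det\Sigma .$$

Since $\det\Sigma'=\big(1+\phi(x)^\top\Sigma^{-1}\phi(x)\big)\det\Sigma$, it follows that

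$$\phi(x)^\top\Sigma^{-1}\phi(x)\le\frac n{k+1-n}.$$

The coefficients $c_i=\phi(x_i)^\top\Sigma^{-1}\phi(x)$ satisfy $\sum_ic_i\phi(x_i)=\phi(x)$ and $\sum_ic_i^2=\phi(x)^\top\Sigma^{-1}\phi(x)$, as required. ∎
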